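\documentclass[letterpaper,10pt,conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage[compress]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\allowdisplaybreaks

\begin{document}

\title{A Dimension-Free Lower Bound on Weakly Gentle Quantum Leakage,
Optimal for Disturbance up to One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}


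\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Weakly gentle quantum leakage quantifies what an eavesdropper can learn if, except with probability $\delta$, her measurement must move every encoding state by at most $\alpha$ in trace distance. For $\alpha\leq 1/2$, every finite encoding with maximal quantum leakage $\log_2 q$ is shown to have weakly gentle leakage at least $\log_2(\delta q+(1-\delta)q/(q-\alpha(q-1)))$, whatever the dimension. No larger function of $\alpha$, $\delta$, and $q$ has this property. The proof combines convex duality with non-Hermitian rank-one perturbations of the identity. For $\alpha>1/2$, the same bound is shown to hold up to a loss of one bit, and for $\delta=0$ this loss is unavoidable as $q\rightarrow\infty$ and then $\alpha\rightarrow 1$. The leakage of the uniform BB84 encoding is computed exactly. Its value shows that the earlier lower bound based on approximate cloning, which the new bound replaces, does not hold as stated.
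\end{abstract}

\section{Introduction}
An eavesdropper on a quantum link has two competing aims. She wants a measurement that says much about the transmitted data, and she wants the receiver to get a state that looks untouched. Key distribution protocols, such as BB84~\cite{BB84}, are built on the conflict between these aims. A designer who relies on this conflict needs to know how far it goes. If an encoding leaks a given amount to an unconstrained eavesdropper, how much must it still leak to one who wishes to stay hidden?

Exact trade-offs between information and disturbance are known for special ensembles, such as two pure states or a uniformly random pure state~\cite{FuchsPeres,Banaszek,BuscemiSacchi}. These results average the disturbance over outcomes and fix the task of the eavesdropper. Maximal leakage~\cite{Issa} and maximal quantum leakage $\cQ$~\cite{FarokhiPRA,Xiao} leave her task open. Farokhi and Kim~\cite{FK} combined this approach with the gentle measurements of Aaronson and Rothblum~\cite{AR} to define the weakly gentle quantum leakage $\cL_{(\alpha,\delta)}$. Their main quantitative statement~\cite[Proposition~6]{FK} is a lower bound on $\cL_{(\alpha,\delta)}$ in terms of $\cQ$, derived from approximate cloning. The cloning argument controls the state of the receiver averaged over the outcomes of the eavesdropper, whereas gentleness constrains that state given the outcome. We show that the difference matters. For BB84 with $(\alpha,\delta)=(0.1,0)$, the stated lower bound is $0.7608$ bits and the leakage is $0.2618$ bits.

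A valid lower bound can be extracted from the link between gentleness and differential privacy, which was found in~\cite{AR} and sharpened by Butucea, Johannes, and Stein~\cite{BJS1,BJS2,BJS3}. With $q=2^{\cQ}$, their results give, in dimension $d$,
\begin{align} \label{eqn:dp}
    \cL_{(\alpha,0)}\geq \log_2\left(1+\frac{4\alpha(q-1)}{4\alpha+(1-\alpha)^2d}\right);
\end{align}
see Remark~\ref{rem:dp}. For fixed $q$ and $\alpha<1$, this vanishes as $d$ grows. It therefore leaves open whether a large system can leak heavily and yet reveal almost nothing to gentle measurements.

In this paper, we rule this out and find the exact worst case for $\alpha\leq 1/2$. In that range, Theorem~\ref{tho:main} states that every finite encoding satisfies
\begin{align} \label{eqn:intro}
    \cL_{(\alpha,\delta)}\geq \log_2\left(\delta q+\frac{(1-\delta)\,q}{q-\alpha(q-1)}\right),
\end{align}
and that, for every $\delta$ and $q$, the right-hand side is the infimum of $\cL_{(\alpha,\delta)}$ over encodings with maximal quantum leakage $\log_2q$. The states can be mixed and need not commute. As in~\cite{FK,BJS1}, a measurement has one operator per outcome.

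For $\delta=0$, the bound is of first order in $\alpha$. Two standard constructions cannot give this. Differentially private measurements give no positive dimension-free bound, and the usual square-root implementation of a measurement guarantees only order $\alpha^2$. We instead work with the dual of the leakage maximization, and test a dual solution against a non-Hermitian rank-one perturbation of the identity adapted to that solution.

For $\alpha>1/2$, we determine the worst case to within one bit, and prove that~\eqref{eqn:intro} fails near $\alpha=1$. The encodings that make~\eqref{eqn:intro} tight also bear on two questions raised in~\cite{FK}: for $0<\alpha<1$, $\cL_{(\alpha,0)}$ satisfies neither the data-processing inequality nor subadditivity.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves the lower bound, its optimality, and its consequences. Section~\ref{sec:large} treats square-root implementations and large $\alpha$. Section~\ref{sec:numerical} solves the BB84 example, and Section~\ref{sec:conc} lists what remains open.

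\section{Preliminaries} \label{sec:prelim}
All Hilbert spaces are finite-dimensional and all alphabets are finite. For an operator $M$, let $\|M\|_1=\tr\sqrt{M^\dag M}$ and $\|M\|_{\tr}=\|M\|_1/2$. If $M$ is Hermitian and traceless, then
\begin{align} \label{eqn:projector}
    \|M\|_{\tr}=\max_P\tr(PM),
\end{align}
where $P$ ranges over orthogonal projectors. Vectors carry the Euclidean norm $\|\cdot\|$.

Alice holds a random variable $X\in\X$ with $p_X(x)>0$ for all $x$. When $X=x$, she sends Bob a system $A$ in the state $\rho^x$ on $\cH$. We call $\{p_X(x),\rho^x\}_{x\in\X}$ an encoding and write $\bar\rho=\sum_xp_X(x)\rho^x$. Eve applies a positive operator valued measure (POVM) $\{F_y\}_{y\in\Y}$ through an implementation $\{B_y\}_{y\in\Y}$, i.e., operators on $\cH$ with $B_y^\dag B_y=F_y$. After outcome $y$, Bob receives $B_y\rho^xB_y^\dag/\tr(\rho^xF_y)$.

\begin{definition}[Gentleness] \label{def:gentle}
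An operator $B$ is $\alpha$-gentle on a state $\rho$ if
\begin{align} \label{eqn:gentle}
    \|B\rho B^\dag-t\rho\|_{\tr}\leq \alpha t,\qquad t=\tr(B\rho B^\dag).
\end{align}
It is $\alpha$-gentle if this holds for every $\rho^x$. Following~\cite{FK}, a POVM is $(\alpha,\delta)$-weakly gentle if it has an implementation in which the outcomes whose operators are not $\alpha$-gentle have total probability at most $\delta$ under $\bar\rho$.
\end{definition}

For $t>0$, \eqref{eqn:gentle} says that the post-measurement state is within $\alpha$ of $\rho$. An outcome that cannot occur under $\rho$ is not constrained by $\rho$. Scalar multiples of $\alpha$-gentle operators are $\alpha$-gentle. For a pure state $\ket{\psi}\bra{\psi}$, \eqref{eqn:gentle} is equivalent to
\begin{align} \label{eqn:pure}
    |\bra{\psi}B\ket{\psi}|\geq \sqrt{1-\alpha^2}\,\|B\psi\|.
\end{align}

Both notions of leakage were defined through the largest multiplicative gain in guessing a randomized function of $X$. We use the equivalent formulas of~\cite{FarokhiPRA} and~\cite[Corollary~2]{FK}. For $F\geq0$, let
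\begin{align*}
    m(F):=\max_{x\in\X}\tr(\rho^xF).
\end{align*}

\begin{definition}[Leakage]
The maximal quantum leakage $\cQ(X\rightarrow A)_\rho$ is the supremum of $\log_2\sum_ym(F_y)$ over all POVMs. The weakly gentle quantum leakage $\cL_{(\alpha,\delta)}(X\rightarrow A)_\rho$ is the same supremum over $(\alpha,\delta)$-weakly gentle POVMs.
\end{definition}

We drop the arguments when the encoding is clear, and put $q:=2^{\cQ}\geq 1$. The supremum defining $\cQ$ is attained, because outcomes with the same maximizing $x$ can be merged~\cite{Xiao}. We also use the easy half of the duality for state discrimination~\cite{YKL}:
\begin{align} \label{eqn:weakdual}
    \Gamma\geq\rho^x\ \text{for all }x\quad\Longrightarrow\quad q\leq\tr\Gamma.
\end{align}
Indeed, $\sum_ym(F_y)\leq\sum_y\tr(\Gamma F_y)=\tr\Gamma$.

When proving lower bounds, we may assume that $\bar\rho$ is positive definite. Restricting to the support of $\bar\rho$ does not change $q$, and a measurement on the support extends to $\cH$ by adding the complementary projector as an outcome that never occurs.

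\section{Optimal Lower Bound for Gentle Leakage} \label{sec:main}
For $\gamma,\delta\in[0,1]$ and $q\geq1$, define
\begin{align*}
    \ell(\gamma,q)&:=\frac{1}{1-\gamma+\gamma/q}\in[1,q],\\
    \Phi_\delta(\gamma,q)&:=\log_2\big(\delta q+(1-\delta)\ell(\gamma,q)\big).
\end{align*}
The right-hand side of~\eqref{eqn:intro} is $\Phi_\delta(\alpha,q)$. We begin by reducing both lower and upper bounds to the case $\delta=0$.

\begin{lemma} \label{lemma:delta}
For $\alpha,\delta\in[0,1]$, the following hold:
\begin{itemize}
    \item[(a)] $2^{\cL_{(\alpha,\delta)}}\geq\delta q+(1-\delta)2^{\cL_{(\alpha,0)}}$.
    \item[(b)] Suppose that $\rho^x\leq q\bar\rho$ for all $x$, and that, for some $c\leq q$, every $\alpha$-gentle $B$ satisfies $m(B^\dag B)\leq c\tr(\bar\rho B^\dag B)$. Then $2^{\cL_{(\alpha,\delta)}}\leq\delta q+(1-\delta)c$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $\{E_z\}_z$ attain $\cQ$ and let $\{F_y\}_y$ be $(\alpha,0)$-weakly gentle. The operators $\delta E_z$ and $(1-\delta)F_y$ together form a POVM. The first group has probability $\delta$ under every state, so this POVM is $(\alpha,\delta)$-weakly gentle. Its value is $\delta q+(1-\delta)\sum_ym(F_y)$.

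For (b), let $\delta'\leq\delta$ be the probability of the outcomes that are not $\alpha$-gentle. Then $\sum_ym(F_y)\leq\delta'q+(1-\delta')c\leq\delta q+(1-\delta)c$.
\end{proof}

By the proof of (a), all our lower bounds remain valid if the failure probability must be at most $\delta$ under each $\rho^x$ separately.

A difficulty in building a gentle measurement is that its operators must be individually gentle and must also satisfy $\sum_yB_y^\dag B_y=I$. The next proposition replaces the second requirement by a Lagrange multiplier, so that we can examine one operator at a time.

\begin{proposition}[Dual Solution] \label{prop:dual}
For $\alpha>0$, there is a Hermitian operator $\Lambda$ such that $\tr\Lambda=2^{\cL_{(\alpha,0)}}$ and
\begin{align} \label{eqn:dual}
    \tr(\Lambda B^\dag B)\geq m(B^\dag B)\quad\text{for all $\alpha$-gentle }B.
\end{align}
\end{proposition}

\begin{proof}
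Let $\mathcal{C}$ be the convex cone of finite sums $\sum_yB_y^\dag B_y$ with all $B_y$ $\alpha$-gentle. For $H\in\mathcal{C}$, let $g(H)$ be the supremum of $\sum_ym(B_y^\dag B_y)$ over all such representations of $H$. Then $0\leq g(H)\leq\tr H$ and $g(I)=2^{\cL_{(\alpha,0)}}$. Representations can be scaled and concatenated, so $g$ is positively homogeneous and superadditive, and hence concave.

By continuity, $\sqrt{H}$ is $\alpha$-gentle for all Hermitian $H$ close enough to $I$. Thus $I$ is an interior point of $\mathcal{C}$ in the real space of Hermitian operators. A finite concave function has a supergradient at each interior point of its domain~\cite[Theorem~23.4]{Rockafellar}. So there is a Hermitian $\Lambda$ with
\begin{align*}
    g(H)\leq g(I)+\tr(\Lambda(H-I)),\qquad H\in\mathcal{C}.
\end{align*}
The choices $H=2I$ and $H=I/2$ give $\tr\Lambda=g(I)$. Therefore $\tr(\Lambda H)\geq g(H)$ on $\mathcal{C}$, which implies~\eqref{eqn:dual}.
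\end{proof}

Next, we identify the encodings that will turn out to be the hardest to measure gently. They consist of an orthonormal basis sent through a strong depolarizing channel.

\begin{proposition}[Depolarized Basis] \label{prop:extremal}
Let $\alpha\in[0,1)$ and $q\geq1$, and let $d>q$ be an integer with $\alpha_d:=\alpha d/(d-q)\leq1$. Let $X$ be uniform on $\{1,\dots,d\}$ and
\begin{align} \label{eqn:extremal}
    \rho^x=\lambda\ket{x}\bra{x}+\mu(I-\ket{x}\bra{x})
\end{align}
on $\CC^d$, where $\lambda=q/d$ and $\mu=(1-\lambda)/(d-1)$. Then $\cQ=\log_2q$ and $\cL_{(\alpha,\delta)}\leq\Phi_\delta(\alpha_d,q)$ for all $\delta\in[0,1]$.
\end{proposition}

\begin{proof}
We have $0<\mu\leq\lambda$, $\bar\rho=I/d$, and $\rho^x\leq q\bar\rho$. By~\eqref{eqn:weakdual}, $\cQ\leq\log_2q$, and the basis measurement gives equality.

Let $B\neq0$ be $\alpha$-gentle and $F=B^\dag B$. Fix $x$, and put $t=\tr(\rho^xF)>0$ and $w=\lambda\bra{x}F\ket{x}/t$. The post-measurement state dominates $\lambda B\ket{x}\bra{x}B^\dag/t$, so its largest eigenvalue is at least $w$. By~\eqref{eqn:projector} and gentleness, that eigenvalue is at most $\lambda+\alpha$. Hence $w-\lambda\leq\alpha$. Since $1-w=\mu(\tr F-\bra{x}F\ket{x})/t$,
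\begin{align*}
    \frac{\tr F}{t}&=\frac{w}{\lambda}+\frac{1-w}{\mu}
    =d-(w-\lambda)\left(\frac1\mu-\frac1\lambda\right)\\
    &\geq d-\alpha\,\frac{d^2(q-1)}{q(d-q)}=\frac{d}{\ell(\alpha_d,q)}.
\end{align*}
This holds for every $x$, so $m(F)\leq\ell(\alpha_d,q)\tr(\bar\rho F)$. Lemma~\ref{lemma:delta}(b) completes the proof.
\end{proof}

We can now prove the main result. It uses Lemma~\ref{lemma:disturbance} in Appendix~\ref{app:lemma}, which shows that, for $\alpha\leq1/2$, the operator $I+K$ is $\alpha$-gentle on $\rho$ whenever $2\|K\rho\|_1+\tr(K\rho K^\dag)\leq\alpha/(1-\alpha)$. The same expression bounds the amount by which $I+K$ can raise the trace of $\rho$. We choose $K$ so that this second bound is attained at the state for which it is largest.

\begin{theorem}[Optimal Lower Bound] \label{tho:main}
Let $\alpha\in[0,1/2]$ and $\delta\in[0,1]$. Every encoding satisfies
\begin{align*}
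    \cL_{(\alpha,\delta)}(X\rightarrow A)_\rho\geq\log_2\left(\delta q+\frac{(1-\delta)\,q}{q-\alpha(q-1)}\right),
\end{align*}
where $q=2^{\cQ(X\rightarrow A)_\rho}$. For each $q\geq1$, the right-hand side is the infimum of $\cL_{(\alpha,\delta)}$ over all encodings, in all finite dimensions, with maximal quantum leakage $\log_2q$.
\end{theorem}

\begin{proof}
The second statement follows from the first and Proposition~\ref{prop:extremal} with $d\rightarrow\infty$. By Lemma~\ref{lemma:delta}(a), the first reduces to
\begin{align*}
    G:=2^{\cL_{(\alpha,0)}}\geq\ell(\alpha,q).
\end{align*}
For $\alpha=0$, the trivial POVM $\{I\}$ proves this. Assume $\alpha>0$ and $\bar\rho$ positive definite, and put $h=\alpha/(1-\alpha)$, so that
\begin{align} \label{eqn:ellh}
    \ell(\alpha,q)=\frac{1+h}{1+h/q}.
\end{align}

\emph{Step 1 (a gentle operator for each direction).} We claim that, for every vector $v\neq0$, there is a vector $u$ with $\langle u|v\rangle\geq0$ such that
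\begin{align} \label{eqn:test}
    B=I+\ket{u}\bra{v}\ \text{is $\alpha$-gentle},\quad m(B^\dag B)=1+h.
\end{align}
For $\epsilon\geq0$, let
\begin{align*}
    f_x(\epsilon)=2\epsilon\|\rho^xv\|+\epsilon^2\bra{v}\rho^x\ket{v}.
\end{align*}
The function $\max_xf_x$ is continuous and vanishes at zero. It is unbounded because $\bar\rho v\neq0$. Choose $\epsilon>0$ and $x_1$ with $f_{x_1}(\epsilon)=\max_xf_x(\epsilon)=h$. Then $\rho^{x_1}v\neq0$, and we set
\begin{align*}
    u=\epsilon\,\frac{\rho^{x_1}v}{\|\rho^{x_1}v\|},\qquad K=\ket{u}\bra{v}.
\end{align*}
Positivity of $\rho^{x_1}$ gives $\langle u|v\rangle\geq0$. For every $x$,
\begin{align*}
    2\|K\rho^x\|_1+\tr(K\rho^xK^\dag)=f_x(\epsilon)\leq h,
\end{align*}
so $B=I+K$ is $\alpha$-gentle by Lemma~\ref{lemma:disturbance}. For every Hermitian $M$, expanding $B^\dag B$ gives
\begin{align} \label{eqn:expand}
    \tr(MB^\dag B)-\tr M=2\re\bra{u}M\ket{v}+\epsilon^2\bra{v}M\ket{v}.
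\end{align}
For $M=\rho^x$, the right-hand side is at most $f_x(\epsilon)\leq h$ by the Cauchy--Schwarz inequality, and it equals $h$ for $x=x_1$. This proves the claim.

Now take $\Lambda$ from Proposition~\ref{prop:dual}, so that $\tr\Lambda=G$. By~\eqref{eqn:dual} and~\eqref{eqn:test}, for every choice of $v$,
\begin{align} \label{eqn:tested}
    1+h\leq\tr(\Lambda B^\dag B).
\end{align}
The right-hand side of~\eqref{eqn:expand} depends on $M$ only through $Mv$. We therefore choose $v$ so that $\Lambda v$ is known.

\emph{Step 2 ($\Lambda$ is not positive definite).} Take a unit vector $v$ with $\Lambda v=\xi v$ and $\xi\leq0$. By~\eqref{eqn:expand} and~\eqref{eqn:tested},
\begin{align*}
    1+h\leq G+\xi\,(2\langle u|v\rangle+\epsilon^2)\leq G.
\end{align*}
Hence $G\geq\ell(\alpha,q)$ by~\eqref{eqn:ellh}.

\emph{Step 3 ($\Lambda$ is positive definite).} Let $s>0$ be the largest number such that $\Lambda\geq s\rho^x$ for all $x$. Applying~\eqref{eqn:weakdual} to $\Lambda/s$ gives $s\leq G/q$. By maximality of $s$ and finiteness of $\X$, some $\Lambda-s\rho^{x_0}$ is singular. Take $v\neq0$ with $\Lambda v=s\rho^{x_0}v$. Using~\eqref{eqn:expand} for both $M=\Lambda$ and $M=\rho^{x_0}$, and then~\eqref{eqn:test}, we obtain
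\begin{align*}
    \tr(\Lambda B^\dag B)-G=s\big(\tr(\rho^{x_0}B^\dag B)-1\big)\leq sh\leq\frac{Gh}{q}.
\end{align*}
With~\eqref{eqn:tested}, this gives $1+h\leq G(1+h/q)$, which is $G\geq\ell(\alpha,q)$.
\end{proof}

Read in reverse, Theorem~\ref{tho:main} turns a guarantee against gentle eavesdroppers into one against all eavesdroppers. To say when this is possible, define the threshold
\begin{align*}
    \cT(\alpha):=\lim_{r\rightarrow\infty}\inf\{\cL_{(\alpha,0)}:\text{encodings with }q\geq r\}.
\end{align*}
The limit exists by monotonicity. Gentle leakage below $\cT(\alpha)$ forces a bound on $\cQ$, while an upper bound on gentle leakage that exceeds $\cT(\alpha)$ does not.

\begin{corollary}[Threshold] \label{cor:threshold}
For $0<\alpha\leq1/2$, we have $\cT(\alpha)=-\log_2(1-\alpha)$. If $\cL_{(\alpha,0)}<\cT(\alpha)$, then
\begin{align*}
    \cQ\leq\log_2\frac{\alpha}{2^{-\cL_{(\alpha,0)}}-(1-\alpha)}.
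\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{tho:main}, the infimum over $q\geq r$ is $\log_2\ell(\alpha,r)$, which tends to $-\log_2(1-\alpha)$. The inequality is a rearrangement of $2^{-\cL_{(\alpha,0)}}\leq1-\alpha+\alpha/q$.
\end{proof}

\begin{remark}[Differential Privacy] \label{rem:dp}
Let $0<\alpha<1$ and $\kappa=(1+\alpha)^2/(1-\alpha)^2$. If each element of a POVM satisfies $\lambda_{\max}(F_y)\leq\kappa\lambda_{\min}(F_y)$, then each $\sqrt{F_y}$ is $\alpha$-gentle on all states~\cite[Proposition~1 and Corollary~4]{BJS3}. If $\{E_y\}_y$ attains $\cQ$, the POVM
\begin{align*}
    F_y=\frac{\tr(E_y)I+(\kappa-1)E_y}{d+\kappa-1}
\end{align*}
meets this condition and yields~\eqref{eqn:dp}. For $q>1$ and $\alpha\leq1/2$, Theorem~\ref{tho:main} exceeds~\eqref{eqn:dp} exactly when $d>4q/(1-\alpha)$. The decay with $d$ affects every POVM that meets the condition. For the encoding~\eqref{eqn:extremal}, such a POVM has $m(F_y)\leq(\mu+(\lambda-\mu)\kappa/d)\tr F_y$, and so $\sum_ym(F_y)\leq1+(\kappa-1)(q-1)/(d-1)$.
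\end{remark}

Data processing under general channels and subadditivity were left for future work in~\cite{FK}. Proposition~\ref{prop:extremal} gives encodings with bounded gentle leakage and unbounded $\cQ$, and this is enough to refute both for $\cL_{(\alpha,0)}$. The second construction below borrows the embezzling idea of van Dam and Hayden~\cite{vDH}.

\begin{corollary}[Data Processing and Subadditivity]
Fix $0<\alpha<1$. Each of the following can raise $\cL_{(\alpha,0)}$ by an arbitrarily large amount: (a) applying a quantum channel to $A$; (b) appending a system whose state does not depend on $X$, and whose own leakage is therefore zero.
\end{corollary}

\begin{proof}
Use~\eqref{eqn:extremal} with $d=q^2$ and integer $q\rightarrow\infty$. Then $\alpha_d\rightarrow\alpha$, so $\cL_{(\alpha,0)}$ stays bounded.

For (a), apply the erasure channel $\rho\mapsto\alpha\rho+(1-\alpha)\ket{0}\bra{0}$, where $\ket{0}$ is orthogonal to $\CC^d$. Every output is at distance $\alpha$ from $\ket{0}\bra{0}$. Hence the operators $\ket{0}\bra{y}$, $0\leq y\leq d$, are $\alpha$-gentle. They leak $\log_2(1-\alpha+\alpha q)$ bits.

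For (b), let $\pi_j$ be the maximally mixed state in dimension $d^j$, and append $\omega=\frac1q\bigoplus_{j=0}^{q-1}\pi_j$. On their supports, $\ket{y}\bra{y}\otimes\omega$ has the blocks $\pi_j/q$ with $0\leq j\leq q-1$, and $(I/d)\otimes\omega$ has those with $1\leq j\leq q$. A unitary $U_y$ that matches the $q-1$ common blocks brings the first state within $1/q$ of the second. Also, $\|\rho^x-I/d\|_{\tr}\leq1/q$. So the operators $U_y(\ket{y}\bra{y}\otimes I)$ are $\alpha$-gentle once $q\geq2/\alpha$. They leak $\log_2q$ bits.
\end{proof}

\section{Square Roots and Large Disturbance} \label{sec:large}
A more direct attack is to apply a weighted form of randomized response~\cite{Warner} to an optimal POVM and implement the result by square roots. The fidelity estimate familiar from the gentle measurement lemma~\cite{Winter,Wilde} then gives a bound for every $\alpha$, with $\alpha^2$ in place of $\alpha$. We omit $\alpha=1$, where $\cL_{(1,\delta)}=\cQ=\Phi_\delta(1,q)$.

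\begin{proposition}[All Disturbance Levels] \label{prop:all}
For $\alpha\in[0,1)$ and $\delta\in[0,1]$, every encoding satisfies
\begin{align*}
    \cL_{(\alpha,\delta)}\geq\Phi_\delta(\alpha^2,q)\geq\Phi_\delta(\alpha,q)-\log_2(1+\alpha).
\end{align*}
If the states $\rho^x$ commute, then $\cL_{(\alpha,\delta)}\geq\Phi_\delta(\alpha,q)$.
\end{proposition}

\begin{proof}
Assume that $\bar\rho$ is positive definite. Let $\{E_y\}_y$ attain $\cQ$ with all $E_y\neq0$, and put $m_y=m(E_y)>0$. For $\gamma\in[0,1)$ and $h=\gamma/(1-\gamma)$, define
\begin{align*}
    C_y=\left(I+\frac{h}{m_y}E_y\right)^{1/2},\qquad B_y=\sqrt{\frac{m_y}{q+h}}\,C_y.
\end{align*}
Since $\sum_ym_y=q$, we have $\sum_yB_y^2=I$ and $\sum_ym(B_y^2)=q(1+h)/(q+h)=\ell(\gamma,q)$.

Fix $x$ and $y$, and let $t=\tr(\rho^xC_y^2)$, so that $1\leq t\leq1/(1-\gamma)$. If $\psi$ purifies $\rho^x$, then $(C_y\otimes I)\psi/\sqrt t$ purifies the post-measurement state. As $C_y\geq I$, these two unit vectors have overlap $\tr(\rho^xC_y)/\sqrt t\geq\sqrt{1-\gamma}$. The partial trace does not increase trace distance, so $B_y$ is $\sqrt\gamma$-gentle. Taking $\gamma=\alpha^2$ and using Lemma~\ref{lemma:delta}(a) proves the first inequality. The second follows from $1-\alpha^2+\alpha^2/q\leq(1+\alpha)(1-\alpha+\alpha/q)$.

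If the states commute, replace each $E_y$ by its diagonal in a common eigenbasis. Then $C_y\rho^xC_y/t\geq(1-\gamma)\rho^x$, so $B_y$ is $\gamma$-gentle, and we can take $\gamma=\alpha$.
\end{proof}

Propositions~\ref{prop:extremal} and~\ref{prop:all} determine the worst case to within one bit for all $\alpha$, and exactly for commuting encodings. For general encodings, the square in Proposition~\ref{prop:all} cannot be removed by a better POVM or a better estimate, as long as square roots are used. This explains the non-Hermitian operators in the proof of Theorem~\ref{tho:main}.

\begin{proposition}[Hermitian Implementations] \label{prop:hermitian}
For $\alpha\in[0,1)$ and $\epsilon>0$, there are encodings with arbitrarily large $q$ on which every measurement with Hermitian $\alpha$-gentle operators leaks at most $-\log_2(1-\alpha^2)+\epsilon$ bits.
\end{proposition}

\begin{proof}
Let $c=\sqrt{1-\alpha^2}$ and $0<\nu<c/2$. With $e_0,\dots,e_N$ orthonormal, use the pure states $\psi_j=\sqrt{1-\nu^2}\,e_0+\nu e_j$, $1\leq j\leq N$. The basis measurement shows that $q\geq N\nu^2$. Let $B$ be Hermitian and $\alpha$-gentle. Since $\|\psi_j-e_0\|\leq2\nu$, \eqref{eqn:pure} gives
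\begin{align*}
    (c-2\nu)\|B\psi_j\|\leq|\bra{e_0}B\ket{\psi_j}|\leq\|Be_0\|.
\end{align*}
For a measurement, $\sum_y\|B_ye_0\|^2=1$, and so $\sum_ym(B_y^2)\leq(c-2\nu)^{-2}$. Take $\nu$ small and then $N$ large.
\end{proof}

A variant of this construction limits all implementations when $\alpha$ is near one. It shows that Theorem~\ref{tho:main} needs some restriction on $\alpha$, and that the loss of one bit in Proposition~\ref{prop:all} is real.

\begin{proposition}[Large Disturbance] \label{prop:large}
As $\alpha\rightarrow1$,
\begin{align*}
    \cT(\alpha)=-\log_2(1-\alpha)-1+o(1).
\end{align*}
\end{proposition}

\begin{proof}
Let $c=\sqrt{1-\alpha^2}$. We must show that $\cT(\alpha)+\log_2c^2\rightarrow0$. Proposition~\ref{prop:all} shows that this quantity is non-negative.

Fix $k\geq2$ and $0<\nu<c/3$. Let $\mathcal{N}$ be a finite set of unit vectors in $\CC^k$ such that every unit vector is within $\nu$ of one of them. Let $e_1,\dots,e_N$ be an orthonormal basis of $\CC^N$. On $\CC^k\oplus\CC^N$, use the pure states
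\begin{align*}
    \psi_{\phi,j}=\sqrt{1-\nu^2}\,\phi+\nu e_j,\qquad\phi\in\mathcal{N},\ 1\leq j\leq N.
\end{align*}
Again $q\geq N\nu^2$. Let $B$ be $\alpha$-gentle, and put $b=\sqrt{\tr(\Pi B^\dag B)}$, where $\Pi$ projects onto $\CC^k$. Then $\|Bz\|\leq b\|z\|$ for $z\in\CC^k$.

Fix $j$. The vectors of $\CC^k$ orthogonal to $Be_j$ form a subspace of dimension at least $k-1$. An orthonormal basis of this subspace contains a vector $\chi$ with $\|B\chi\|\leq b/\sqrt{k-1}$. Choose $\phi\in\mathcal{N}$ with $\|\phi-\chi\|\leq\nu$, so that $\|\psi_{\phi,j}-\chi\|\leq3\nu$. By~\eqref{eqn:pure} and $\bra{\chi}B\ket{e_j}=0$,
\begin{align*}
    (c-3\nu)\|B\psi_{\phi,j}\|&\leq|\bra{\chi}B\ket{\psi_{\phi,j}}|\\
    &\leq\|B\phi\|\leq b\big((k-1)^{-1/2}+\nu\big).
\end{align*}
For any $\phi'\in\mathcal{N}$, we have $\|B\psi_{\phi',j}\|\leq\|B\psi_{\phi,j}\|+2b$. These bounds hold for every $j$, and the values of $b^2$ over the outcomes of a measurement sum to $k$. Therefore
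\begin{align*}
    2^{\cL_{(\alpha,0)}}\leq k\left(\frac{(k-1)^{-1/2}+\nu}{c-3\nu}+2\right)^2.
\end{align*}
Letting $N\rightarrow\infty$ and then $\nu\rightarrow0$ gives
\begin{align*}
    \cT(\alpha)+\log_2c^2\leq2\log_2\left(\sqrt{\frac{k}{k-1}}+2c\sqrt{k}\right).
\end{align*}
Finally, let $\alpha\rightarrow1$ and then $k\rightarrow\infty$.
\end{proof}

\section{Numerical Example} \label{sec:numerical}
We return to the example of~\cite{FK}. In the BB84 encoding, $X$ is uniform on four values, which are sent as the qubit states $\ket{0}$, $\ket{1}$, and $\ket{\pm}=(\ket{0}\pm\ket{1})/\sqrt2$. Here $\bar\rho=I/2$ and $q=2$. The gentle leakage has a closed form.

\begin{proposition}[BB84] \label{prop:bb84}
For the uniform BB84 encoding, $0\leq\alpha\leq1/\sqrt2$, and $\delta\in[0,1]$,
\begin{align*}
    \cL_{(\alpha,\delta)}=\log_2\left(1+\delta+2(1-\delta)\alpha\sqrt{1-\alpha^2}\right).
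\end{align*}
For $\alpha\geq1/\sqrt2$, the leakage is one bit.
\end{proposition}

\begin{proof}
Write $\alpha=\sin\theta$ with $0\leq\theta\leq\pi/4$, and let $\tau=\sin2\theta$. With $\sigma_z=\ket{0}\bra{0}-\ket{1}\bra{1}$, consider the standard weak measurement
\begin{align*}
    B_\pm=(\cos\theta\,I\pm\sin\theta\,\sigma_z)/\sqrt2.
\end{align*}
The vectors $\ket{0}$ and $\ket{1}$ are eigenvectors of both operators, and $\ket{+}$ and $\ket{-}$ are turned through the angle $\theta$. So both operators are $\alpha$-gentle. The POVM elements are $(I\pm\tau\sigma_z)/2$, which gives $2^{\cL_{(\alpha,0)}}\geq1+\tau$.

Conversely, let $B$ be $\alpha$-gentle and $F=B^\dag B$. Suppose that $B\ket{+}$ and $B\ket{-}$ are both non-zero. By~\eqref{eqn:pure}, they make angles of at most $\theta$ with the orthogonal rays of $\ket{+}$ and $\ket{-}$. By the triangle inequality for the angle between rays, they make an angle of at least $\pi/2-2\theta$ with each other. Hence
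\begin{align*}
    |\bra{+}F\ket{-}|\leq\tau\,\|B\ket{+}\|\,\|B\ket{-}\|\leq\frac{\tau}{2}\tr F,
\end{align*}
and this is also true if one of the vectors vanishes. Since $2\re\bra{+}F\ket{-}=\bra{0}F\ket{0}-\bra{1}F\ket{1}$, both diagonal entries of $F$ are at most $(1+\tau)\tr(F)/2$. Exchanging the two bases gives the same bound for $\bra{+}F\ket{+}$ and $\bra{-}F\ket{-}$. Thus $m(F)\leq(1+\tau)\tr(\bar\rho F)$.

The two parts of Lemma~\ref{lemma:delta} now give the formula. The last statement follows because the leakage is non-decreasing in $\alpha$ and at most $\cQ=1$.
\end{proof}

\begin{table}
\centering
\caption{Leakage of the BB84 encoding in bits, for $\delta=0$.}
\label{tab:bb84}
\begin{tabular}{lcccc}
\hline
$\alpha$ & $0.01$ & $0.1$ & $0.25$ & $0.5$\\
\hline
Lower bound of Theorem~\ref{tho:main} & $0.007$ & $0.074$ & $0.193$ & $0.415$\\
Exact value & $0.029$ & $0.262$ & $0.570$ & $0.900$\\
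Cloning expression of~\cite{FK} & $0.337$ & $0.761$ & $0.937$ & $1.000$\\
\hline
\end{tabular}
\end{table}

For this encoding and $\alpha\leq1/2$, the expression in~\cite[Proposition~6]{FK} evaluates to $\log_2(2-(1-\sqrt{2\alpha})^2)$, in agreement with the value $0.7608$ reported there at $\alpha=0.1$. Table~\ref{tab:bb84} shows that it exceeds the exact leakage. For small $\alpha$, it is of order $\sqrt\alpha$, while both the exact value and Theorem~\ref{tho:main} are of order $\alpha$. Conditioning on the outcome also affects the statement that commuting states have $\cL_{(\alpha,\delta)}=\cQ$~\cite[Corollary~3]{FK}. The commuting mixed states of Proposition~\ref{prop:extremal} are a counterexample, and Proposition~\ref{prop:all} gives the optimal replacement in terms of $\alpha$, $\delta$, and $q$.

\section{Conclusions and Future Work} \label{sec:conc}
For $\alpha\leq1/2$ and every $\delta$, we found the infimum of the weakly gentle leakage over encodings with a given maximal quantum leakage. It is approached by depolarized bases of growing dimension, so in this range non-commuting states do not lower the worst case. Near $\alpha=1$ and for $\delta=0$ they do, by up to one bit. We have not determined the exact worst case for $1/2<\alpha<1$, nor the largest $\alpha$ up to which Theorem~\ref{tho:main} remains true. The worst case in a fixed dimension is also open. Finally, the proof of Theorem~\ref{tho:main} obtains the measurement through duality, and an explicit construction would be useful.

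\begin{thebibliography}{99}

\bibitem{BB84}
C.~H. Bennett and G.~Brassard, ``Quantum cryptography: Public key distribution and coin tossing,'' {\em Theoretical Computer Science}, vol.~560, pp.~7--11, 2014.

\bibitem{FuchsPeres}
C.~A. Fuchs and A.~Peres, ``Quantum-state disturbance versus information gain: Uncertainty relations for quantum information,'' {\em Physical Review A}, vol.~53, p.~2038, 1996.

\bibitem{Banaszek}
K.~Banaszek, ``Fidelity balance in quantum operations,'' {\em Physical Review Letters}, vol.~86, p.~1366, 2001.

\bibitem{BuscemiSacchi}
F.~Buscemi and M.~F. Sacchi, ``Information-disturbance trade-off in quantum-state discrimination,'' {\em Physical Review A}, vol.~74, p.~052320, 2006.

\bibitem{Issa}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' {\em IEEE Transactions on Information Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.

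\bibitem{FarokhiPRA}
F.~Farokhi, ``Maximal information leakage from quantum encoding of classical data,'' {\em Physical Review A}, vol.~109, p.~022608, 2024.

\bibitem{Xiao}
S.~Xiao, Z.~Zhao, J.~Zhu, and F.~Farokhi, ``Maximal quantum leakage: Operational interpretation and quantum channel analysis,'' arXiv:2607.15853, 2026.

\bibitem{FK}
F.~Farokhi and S.~Kim, ``Measuring quantum information leakage under detection threat,'' in {\em 63rd IEEE Conference on Decision and Control}, pp.~781--786, 2024. Statements and their numbers are taken from the preprint arXiv:2403.11433.

\bibitem{AR}
S.~Aaronson and G.~N. Rothblum, ``Gentle measurement of quantum states and differential privacy,'' in {\em Proceedings of the 51st Annual ACM SIGACT Symposium on Theory of Computing}, pp.~322--333, 2019.

\bibitem{BJS1}
C.~Butucea, J.~Johannes, and H.~Stein, ``Sample-optimal learning of quantum states using gentle measurements,'' arXiv:2505.24587, 2025.

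\bibitem{BJS2}
C.~Butucea, J.~Johannes, and H.~Stein, ``Locally gentle state certification for high dimensional quantum systems,'' arXiv:2602.04550, 2026.

\bibitem{BJS3}
C.~Butucea, J.~Johannes, and H.~Stein, ``Optimal estimation of high-dimensional quantum states using locally gentle measurements,'' arXiv:2607.24491, 2026.

\bibitem{YKL}
H.~Yuen, R.~Kennedy, and M.~Lax, ``Optimum testing of multiple hypotheses in quantum detection theory,'' {\em IEEE Transactions on Information Theory}, vol.~21, no.~2, pp.~125--134, 1975.

\bibitem{Rockafellar}
R.~T. Rockafellar, {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{vDH}
W.~van Dam and P.~Hayden, ``Universal entanglement transformations without communication,'' {\em Physical Review A}, vol.~67, p.~060302, 2003.

\bibitem{Warner}
S.~L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' {\em Journal of the American Statistical Association}, vol.~60, no.~309, pp.~63--69, 1965.

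\bibitem{Winter}
A.~Winter, ``Coding theorem and strong converse for quantum channels,'' {\em IEEE Transactions on Information Theory}, vol.~45, no.~7, pp.~2481--2485, 1999.

\bibitem{Wilde}
M.~M. Wilde, {\em Quantum Information Theory}. Cambridge University Press, 2013.

\end{thebibliography}

\appendices

\section{Disturbance Lemma} \label{app:lemma}
\begin{lemma} \label{lemma:disturbance}
Let $0<\alpha\leq1/2$ and $h=\alpha/(1-\alpha)$. If a state $\rho$ and an operator $K$ satisfy
\begin{align} \label{eqn:budget}
    2\|K\rho\|_1+\tr(K\rho K^\dag)\leq h,
\end{align}
then $B=I+K$ is $\alpha$-gentle on $\rho$.
\end{lemma}

\begin{proof}
Let $t=\tr(B\rho B^\dag)$. Fix a projector $P$, and put
\begin{align*}
    a=\tr(P\rho),\qquad n=\tr(PB\rho B^\dag),\qquad k=a-\alpha.
\end{align*}
By~\eqref{eqn:projector} applied to $t\rho-B\rho B^\dag$, it suffices to show that $n\geq kt$. This is clear if $k\leq0$, so assume $k>0$. Then $a>0$. With $p=1-a$, the identity $(1-\alpha)(1+h)=1$ gives
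\begin{align} \label{eqn:k}
    k(1+h)=1-p(1+h)=a-ph.
\end{align}

Let $b=\re\tr(PK\rho)$ and $b'=\re\tr((I-P)K\rho)$. The operator $\pm P\pm(I-P)$ is unitary for each choice of signs, so $|b|+|b'|\leq\|K\rho\|_1$. By~\eqref{eqn:budget}, we get $2|b|\leq h$ and
\begin{align} \label{eqn:t}
    t=1+2b+2b'+\tr(K\rho K^\dag)\leq1+h+2b-2|b|.
\end{align}
The Cauchy--Schwarz inequality for $P\rho^{1/2}$ and $PK\rho^{1/2}$ gives $b^2\leq a\tr(PK\rho K^\dag)$. Therefore
\begin{align} \label{eqn:n}
    n=a+2b+\tr(PK\rho K^\dag)\geq a+2b+b^2/a.
\end{align}

If $b\geq0$, then $n\geq a\geq k(1+h)\geq kt$ by~\eqref{eqn:k}--\eqref{eqn:n}. If $b=-\beta<0$, the same three relations give
\begin{align*}
    n-kt&\geq a-2\beta+\beta^2/a-k(1+h-4\beta)\\
    &=\beta^2/a+ph-2\beta(1-2k).
\end{align*}
We have $1/a\geq4p$ because $4a(1-a)\leq1$. Since $\alpha\leq1/2$, we also have $h\leq1$, and so $1-2k\leq1-k(1+h)=p(1+h)$. It follows that
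\begin{align*}
    n-kt&\geq p\big(4\beta^2+h-2\beta(1+h)\big)\\
    &=p\,(h-2\beta)(1-2\beta).
\end{align*}
This is non-negative because $2\beta\leq h\leq1$.
\end{proof}

\end{document}
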